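# Sharp radial criteria for error bounds of convex-along-rays functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bornayoun and Mohebi proved that a lower semi-continuous convex-along-rays (l.s.c. CAR) function on $\mathbb R^n$ has a Lipschitz global error bound if its restrictions to the rays have error bounds with a common constant. We weaken this condition, in every Banach space, by multiplying each ray constant by an explicit weight not exceeding $1$. We then consider functions whose ray constants are comparable to a continuous nondecreasing function $M$ of the radius at which the ray leaves the solution set. If $M$ is bounded or satisfies a Zygmund-type condition, a first-order test at the boundary is necessary and sufficient for a global error bound. For every other $M$, no test using only the solution set and the ray constants is necessary and sufficient, even in the plane. As an application, a CAR polynomial that is negative at the origin and bounded below has a global error bound exactly when its gradient is bounded away from zero on its zero set. For CAR polynomials in two variables, error bounds on the individual rays suffice without any uniformity; this fails in three variables.

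Keywords: Convex-along-rays functions, Global error bound, Star-shaped sets, Polynomial inequalities

2020 MSC: 49J52, 90C26, 90C31, 26B25, 52A30

## 1 Introduction

A function $f$ has a *Lipschitz global error bound* when the distance to the set $S=\{x:f(x)\le 0\}$ is at most a constant multiple of $f_+=\max\{f,0\}$. The subject goes back to Hoffman [15] and is well understood for convex functions. Robinson [19] obtained a bound from the Slater condition when $S$ is bounded; see [7, 10, 24] for refinements and for unbounded convex sets. Moreover, a global error bound for a convex function can be recognized from derivatives at the boundary of $S$ [1, 16, 18]. A convex polynomial that takes a negative value always has one [17, 23].

For a general l.s.c. function, the standard first-order criteria ask for a lower bound on the slope or the subgradients at every point outside $S$ [2, 18, 22]. They are sufficient but not necessary. Equivalent conditions are available through nonlocal slopes, which compare values of $f$ at distant points [9, 14]. There are also characterizations for piecewise affine functions [11] and for Hölderian bounds of polynomials [13].

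Error bounds for CAR functions were studied by Bornayoun and Mohebi [5]. Their main result [5, Theorem 3.3] assumes that the restriction of $f$ to each ray has an error bound, with constant $\mu_u$ in the unit direction $u$. It states that the best global constant $\mu(f)$ satisfies
$$\mu(f)\le \sup_u\mu_u. \tag{1.1}$$
The right side is infinite for functions as simple as $x_1$ and $|x_1x_2|-1$ on $\mathbb R^2$, although both have global error bounds.

Under the same assumption on the rays, and in any Banach space, Theorem 3.1 below gives
$$\sup_u\theta(u)\mu_u\ \le\ \mu(f)\ \le\ \sup_u\lambda(u)\mu_u,\qquad \lambda(u)\le 1. \tag{1.2}$$
Here $\theta(u)$ is the rate at which the ray moves away from $S$ as it leaves $S$, and $\lambda(u)$ is computed from these rates by an integral. Our main point is that the two ends of (1.2) are finite together for large nonconvex classes. This holds when $\mu_u$ is comparable to a positive power of the exit radius, with constants that are sharp in the Euclidean plane (Theorem 3.2). Theorem 3.3 determines all continuous nondecreasing growth profiles for which finiteness of the left end characterizes error bounds. It also shows that the solution set and the ray constants cannot characterize error bounds for all CAR functions. Example 4.1 is a quartic whose error bound is detected by our test, but not by (1.1) or by the local slope criteria.

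Section 2 fixes the notation. Section 3 proves (1.2), the characterizations, and an extension of Robinson's bound to nonconvex, unbounded solution sets. Section 4 treats CAR polynomials.

## 2 Preliminaries

Throughout, $X$ is a real Banach space and $\mathbb R^n$ carries the Euclidean norm. We put $\nu=1$ if $X$ is a Hilbert space and $\nu=2$ otherwise. We write $d_C(x)=\inf_{p\in C}\|x-p\|$ and $\operatorname{cone}C=\{tp:t\ge0,\ p\in C\}$. A supremum of an empty family of nonnegative numbers is $0$, and $r/\infty=0$.

**Definition 2.1.** A function $f:X\to(-\infty,+\infty]$ is *CAR* if $f_x(t)=f(tx)$ is convex on $[0,\infty)$ for every $x\in X$. See [20]. A nonempty set $C$ is *star-shaped* if $tC\subseteq C$ for $0\le t\le1$.

A function given on a cone $Q$, as in [5], is extended by $+\infty$ outside $Q$. If $f$ is l.s.c. CAR and $f(0)\le0$, then $S=\{x:f(x)\le0\}$ is closed and star-shaped.

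**Definition 2.2.** For $S\neq\emptyset$, put $\mu(f)=\sup_{x\notin S}d_S(x)/f(x)$. We say that $f$ has a *global error bound* if $S\ne\emptyset$ and $\mu(f)<\infty$.

**Definition 2.3.** Let $f$ be CAR with $f(0)\le0$. For $\|u\|=1$ put $\rho(u)=\sup\{t\ge0:tu\in S\}$, and let $E$ be the set of unit vectors with $\rho(u)<\infty$. For $u\in E$, we call $\rho(u)u$ an *exit point* and
$$\mu_u=\sup_{t>\rho(u)}\frac{t-\rho(u)}{f(tu)}$$
the *ray constant*.

Thus $\mu_u$ is the least error bound constant of $f_u$. The least constant of $f_{ru}$ is $\mu_u/r$, which turns the formulation in [5] into (1.1). If $f_0$ has an error bound, then $f(0)\le0$. So the hypothesis in [5] that every $f_x$ has a global error bound reads as follows.

**Assumption R:** $f(0)\le0$, and $\mu_u<\infty$ for every $u\in E$.

**Definition 2.4.** For a closed star-shaped set $C$ and $p\in C$, put
$$\tau_C(p)=\liminf_{\varepsilon\downarrow0}\frac{d_C((1+\varepsilon)p)}{\varepsilon}\in[0,\|p\|],$$
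$$H_C(r,s)=\sup\{\tau_C(p):p\in C,\ r\le\|p\|\le s\},\qquad h(C)=\sup_{p\in C}\tau_C(p).$$

**Definition 2.5.** Let $f$ be l.s.c. CAR and satisfy Assumption R. For $u\in E$ put
$$\theta(u)=\liminf_{t\downarrow\rho(u)}\frac{d_S(tu)}{t-\rho(u)}\in[0,1].$$
The *boundary constant* of $f$ is $\beta(f)=\sup_{u\in E}\theta(u)\mu_u$.

Directly from the definitions,
$$\tau_S(\rho(u)u)=\rho(u)\theta(u)\quad(u\in E),\qquad \tau_S=0\ \text{ at all other points of }S. \tag{2.1}$$

We use Ekeland's principle [12] in this form: if $\Phi$ is real-valued, l.s.c. and bounded below on a nonempty complete metric space $(P,D)$, then some $a\in P$ satisfies $\Phi(a)<\Phi(b)+D(a,b)$ for all $b\ne a$.

## 3 Radial criteria for l.s.c. CAR functions

We first record some elementary properties of the ray constants. The inequality in (i) is a radial form of a familiar necessary condition for error bounds; compare [16, 18, 21].

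**Lemma 3.1.** Let $f$ be l.s.c. CAR.

(i) Under Assumption R, $\theta(u)\mu_u=\liminf_{t\downarrow\rho(u)}d_S(tu)/f(tu)$ for $u\in E$. In particular, $\beta(f)\le\mu(f)$.

(ii) If $f(0)\le-\delta<0$, then $\mu_u\le\rho(u)/\delta$ for $u\in E$. In particular, Assumption R holds.

(iii) Let $X=\mathbb R^n$ and $f(0)<0$. Suppose that $f(z)=0$ and $f$ is $C^1$ near $z$. Then $z$ is an exit point, and for $u=z/\|z\|$,
$$\mu_u=\frac{\rho(u)}{\langle\nabla f(z),z\rangle},\qquad \tau_S(z)=\frac{\langle\nabla f(z),z\rangle}{\|\nabla f(z)\|},\qquad \theta(u)\mu_u=\frac1{\|\nabla f(z)\|}.$$

*Proof.* Write $\rho=\rho(u)$.

(i) The convex function $(f_u)_+$ vanishes at $\rho$. So $f(tu)/(t-\rho)$ is nondecreasing for $t>\rho$, and
$$\mu_u=\lim_{t\downarrow\rho}\frac{t-\rho}{f(tu)}. \tag{3.1}$$
Multiply this quotient by the one defining $\theta(u)$.

(ii) Let $t>\rho$ with $f(tu)<\infty$, and put $s=\delta/(\delta+f(tu))$. Convexity gives $f(stu)\le0$. Hence $st\le\rho$, that is, $\delta(t-\rho)\le\rho f(tu)$.

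(iii) Convexity gives $\langle\nabla f(z),z\rangle\ge-f(0)>0$, so $z$ is an exit point. Near $z$, the boundary of $S$ is a $C^1$ hypersurface with outer normal $\nabla f(z)$. Thus $\theta(u)=\langle\nabla f(z),u\rangle/\|\nabla f(z)\|$. Now use (3.1) and (2.1). □

The next lemma turns the infinitesimal quantities $\tau_C(p)$ into an estimate along a whole ray. We follow the ray by a point that stays inside $C$. The use of a maximal element for this purpose is borrowed from the theory of flow-invariant sets; see Brézis and Browder [8].

**Lemma 3.2.** Let $C\subseteq X$ be closed and star-shaped. Let $\|u\|=1$, $\rho\ge0$ and $\rho u\in C$. Put
$$I=d_{\operatorname{cone}C}(u)+\int_\rho^\infty\frac{H_C(\rho,\nu s)}{s^2}\,ds.$$
Then $d_C(Tu)\le\min\{1,I\}\,(T-\rho)$ for all $T>\rho$.

*Proof.* Since $d_C(Tu)\le T-\rho$, we may assume $I<1$. Fix $T>\rho$ and $\eta>0$ with $I+2\eta<1$. The function $k(s)=H_C(\rho,\nu s)$ is finite and nondecreasing. In a Hilbert space, the projection onto a closed ball centred at $0$ is nonexpansive and maps every star-shaped set into itself; we use this twice.

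If $\rho>0$, put $(s_0,q_0)=(\rho,u)$. If $\rho=0$, choose $q_0\in\operatorname{cone}C$ with $\|q_0-u\|\le d_{\operatorname{cone}C}(u)+\eta<1$. We may assume $\|q_0\|\le\nu$, after a projection in the Hilbert case. Then choose $s_0\in(0,T)$ with $s_0q_0\in C$. In both cases define
$$G(s)=\|q_0-u\|+\int_{s_0}^s\frac{k(r)+\eta s_0}{r^2}\,dr,\qquad s_0\le s\le T.$$
This function is continuous and strictly increasing, and
$$G(s)\le(I+2\eta)\Big(1-\frac\rho s\Big). \tag{3.2}$$
For $\rho=0$, (3.2) is immediate. For $\rho>0$, a change of variable and the monotonicity of $k$ give
$$\int_s^\infty\frac{k(r)}{r^2}\,dr=\frac\rho s\int_\rho^\infty\frac{k(sr/\rho)}{r^2}\,dr\ge\frac\rho s\,I,$$
and therefore $G(s)\le(I+\eta)(1-\rho/s)$.

Consider the set
$$P=\{(s,q)\in[s_0,T]\times X:\ sq\in C,\ \|q-u\|\le G(s),\ \|q\|\le\nu\}.$$
It is closed and contains $(s_0,q_0)$. It is complete for the metric
$$D((s,q),(s',q'))=\max\{\|q-q'\|,\ |G(s)-G(s')|\}.$$
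Ekeland's principle, applied to $(s,q)\mapsto-G(s)$, yields $(s,q)\in P$ such that
$$G(s')-G(s)<D((s,q),(s',q'))\quad\text{for all other }(s',q')\in P. \tag{3.3}$$

We claim that $s=T$. Suppose that $s<T$, and put $p=sq$. By (3.2),
$$\rho\le s(1-G(s))\le\|p\|\le\nu s,$$
so $\tau_C(p)\le k(s)$. Hence there are $\varepsilon>0$ and $p'\in C$ with
$$s':=(1+\varepsilon)s\le T,\qquad \|p'-(1+\varepsilon)p\|\le\varepsilon(k(s)+\eta s_0).$$
In the Hilbert case $\|(1+\varepsilon)p\|\le s'$, so after a projection we may assume $\|p'\|\le s'$. Put $q'=p'/s'$. Since $\varepsilon/s'=1/s-1/s'$,
$$\|q'-q\|\le(k(s)+\eta s_0)\Big(\frac1s-\frac1{s'}\Big)\le G(s')-G(s).$$
It follows that $\|q'-u\|\le G(s')<1$, and so $\|q'\|\le\nu$ for either value of $\nu$. Thus $(s',q')\in P$, and its distance from $(s,q)$ equals $G(s')-G(s)$. This contradicts (3.3).

Therefore $Tq\in C$, and $d_C(Tu)\le TG(T)\le(I+2\eta)(T-\rho)$. Let $\eta\downarrow0$. □

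We can now strengthen (1.1).

**Theorem 3.1.** Let $f:X\to(-\infty,+\infty]$ be l.s.c. CAR and satisfy Assumption R. For $u\in E$ put
$$\lambda(u)=\min\Big\{1,\ d_{\operatorname{cone}S}(u)+\int_{\rho(u)}^\infty\frac{H_S(\rho(u),\nu s)}{s^2}\,ds\Big\}.$$
Then
$$\beta(f)\le\mu(f)\le\sup_{u\in E}\lambda(u)\mu_u .$$
If $S$ is a cone, both inequalities are equalities.

*Proof.* The first inequality is Lemma 3.1(i). Every $x\notin S$ has the form $tu$ with $u\in E$ and $t>\rho(u)$. By Lemma 3.2,
$$d_S(x)\le\lambda(u)(t-\rho(u))\le\lambda(u)\mu_uf(x)$$
whenever $f(x)<\infty$. If $S$ is a cone, then $\tau_S=0$, and $\lambda(u)=d_S(u)=\theta(u)$ for $u\in E$. □

Note that $d_{\operatorname{cone}S}(u)=0$ whenever $\rho(u)>0$. Also, the upper bound remains true without lower semi-continuity if $H_S$ is replaced by $H_{\overline S}$: apply Lemma 3.2 to $\overline S$. Since $\lambda\le1$, it therefore contains [5, Theorem 3.3] whether or not the cone $Q$ is closed.

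When the ray constants grow like a power of the exit radius, the theorem becomes a characterization.

**Theorem 3.2.** Let $f$ be l.s.c. CAR with $f(0)\le0$. Suppose that $\mu_u\le b\rho(u)^\alpha$ for all $u\in E$, where $\alpha,b>0$. Put
$$\kappa=\sup_{u\in E}\theta(u)\rho(u)^\alpha,\qquad K_\alpha=\begin{cases}\nu^{1-\alpha}/\alpha,&\alpha<1,\\ 1,&\alpha\ge1.\end{cases}$$

(i) One has $\mu(f)\le K_\alpha b\kappa$.

(ii) If also $\mu_u\ge a\rho(u)^\alpha$ for all $u\in E$, where $a>0$, then
$$\beta(f)\le\mu(f)\le K_\alpha\frac ba\,\beta(f).$$
In this case, $f$ has a global error bound if and only if $\beta(f)<\infty$.

*Proof.* We may assume $\kappa<\infty$ in (i). Rays with $\rho(u)=0$ have $\mu_u=0$, so let $\rho=\rho(u)>0$. By (2.1), $\tau_S(p)\le\kappa\|p\|^{1-\alpha}$ for $0\ne p\in S$. Hence $H_S(\rho,\nu s)$ is at most $\kappa(\nu s)^{1-\alpha}$ if $\alpha<1$, and at most $\kappa\rho^{1-\alpha}$ if $\alpha\ge1$. Integration gives $\lambda(u)\le K_\alpha\kappa\rho^{-\alpha}$, and Theorem 3.1 yields (i). Under the hypothesis of (ii), $a\kappa\le\beta(f)$, and (ii) follows. □

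**Example 3.1.** Let $f(x)=|x_1\cdots x_n|-1$ on $\mathbb R^n$, $n\ge2$. By Lemma 3.1(iii), $\mu_u=\rho(u)/n$. This is unbounded, so (1.1) gives nothing. Theorem 3.2 with $\alpha=1$ and $a=b$ gives $\mu(f)=\beta(f)$. At a zero $z$ we have $\|\nabla f(z)\|^2=\sum z_i^{-2}\ge n$, with equality at $(1,\dots,1)$. So $\mu(f)=1/\sqrt n$.

The case $\alpha=1$ identifies the solution sets for which $f(0)<0$ guarantees a global error bound.

**Corollary 3.1.** Let $C\subseteq X$ be closed and star-shaped, and let $\delta>0$. Every l.s.c. CAR function $f$ with $S=C$ and $f(0)\le-\delta$ satisfies
$$\mu(f)\le h(C)/\delta,$$
and equality holds for at least one such function. If in addition $\mu_u\ge\rho(u)/A$ on $E$ for some $A>0$, then $\mu(f)\ge h(C)/A$.

*Proof.* For $\alpha=1$, (2.1) gives $\kappa=h(C)$. The upper bound follows from Lemma 3.1(ii) and Theorem 3.2(i), and the lower bound from $\beta(f)\le\mu(f)$. For equality, take $f=\delta(\gamma-1)$, where $\gamma(x)=\inf\{t>0:x\in tC\}$. This function is l.s.c. CAR, with $S=C$ and $\mu_u=\rho(u)/\delta$. □

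If $C$ lies in the ball of radius $R$ about $0$, then $h(C)\le R$, and we recover Robinson's bound $R/\delta$. The same holds if $C$ lies within distance $R$ of a cone $K$ with $C+K\subseteq C$, since then $\tau_C(p)\le d_K(p)$.

The corollary also applies to the min-type systems of abstract convexity considered in [5, Section 4]. The family below may be infinite, and no sign or regularity condition is imposed on the linear forms.

**Corollary 3.2.** Let $f=\sup_{j}(\ell_j-c_j)$ over a nonempty index set. Suppose that each $\ell_j$ is a minimum of finitely many continuous linear forms and that $0<\delta\le c_j\le A$. Then
$$h(S)/A\le\mu(f)\le h(S)/\delta .$$

*Proof.* The function $f$ is l.s.c. CAR and $f(0)\le-\delta$. For $z\in S$ and $t\ge1$ we have $t\ell_j(z)-c_j\le(t-1)A$. Hence $\mu_u\ge\rho(u)/A$, and Corollary 3.1 applies. □

To show that these results are sharp, we construct pairs of functions with the same solution set and the same ray constants. Write $e(\varphi)=(\cos\varphi,\sin\varphi)$ for $|\varphi|\le\pi$.

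**Lemma 3.3.** Let $M:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing. Let $B\subseteq(0,\infty)$ be a measurable set containing $(0,1]$ such that
$$J(r)=\int_{B\cap[r,\infty)}\frac{ds}{sM(s)}$$
is finite and positive for all $r>0$. Then there are l.s.c. CAR functions $f,g$ on $\mathbb R^2$ with the common solution set
$$C=\{0\}\cup\{re(\varphi):r>0,\ |\varphi|\le J(r)\}$$
and the common ray constants $\mu_u=M(\rho(u))$, such that
$$\beta(f)=\beta(g)\le\mu(g)\le1,\qquad \mu(f)\ge M(\rho(e(\varphi)))\sin\varphi\quad(0<\varphi\le\pi/2).$$

*Proof.* The function $J$ is continuous and nonincreasing, with $J(0+)=\infty$ and $J(\infty)=0$. So $C$ is a closed star-shaped neighbourhood of $0$, and its radial function $\rho$ is upper semi-continuous. We have $\rho(e(0))=\infty$. For $u=e(\varphi)$ with $\varphi\ne0$, the radius $\rho(u)$ is finite and $J(\rho(u))=|\varphi|$.

Put $f=g=0$ on $C$. For $t>\rho=\rho(u)$ put
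$$f(tu)=\frac{t-\rho}{M(\rho)},\qquad g(tu)=\frac{t\log(t/\rho)}{M(\rho)}.$$
Extended by $0$ for $t\le\rho$, both expressions are continuous in $(t,\rho)\in[0,\infty)\times(0,\infty]$, nonincreasing in $\rho$, and convex in $t$. So $f$ and $g$ are l.s.c. CAR. By (3.1), both have ray constants $M(\rho(u))$.

For $t>\rho$, the points $te(\pm J(t))$ lie in $C$. Therefore
$$d_C(tu)\le t\,(J(\rho)-J(t))\le g(tu),$$
and $\mu(g)\le1$.

Finally, let $0<\varepsilon<\varphi\le\pi/2$ and $u=e(\varphi)$. Outside a bounded set, $C$ lies in the sector of half-angle $\varepsilon$ about $e(0)$. Hence $\liminf_{t\to\infty}d_C(tu)/t\ge\sin(\varphi-\varepsilon)$. Since $f(tu)/t\to1/M(\rho(u))$, letting $\varepsilon\downarrow0$ gives the bound for $\mu(f)$. □

**Example 3.2.** Take $M(r)=r^\alpha$ with $0<\alpha<1$, and $B=(0,\infty)$. Then $J(r)=r^{-\alpha}/\alpha$. The function $f$ of Lemma 3.3 satisfies the hypotheses of Theorem 3.2 with $a=b=1$ and $\kappa=\beta(f)\le1$, while
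$$\mu(f)\ge\lim_{r\to\infty}r^\alpha\sin(r^{-\alpha}/\alpha)=1/\alpha .$$
So $K_\alpha$ cannot be reduced in the Euclidean plane. For $\alpha\ge1$, the function $\|x\|-1$ shows the same.

We now pass from powers to arbitrary growth. Let $M:[0,\infty)\to(0,\infty)$ be continuous and nondecreasing. We say that $f$ has *profile* $M$ if $f(0)\le0$ and there are $a,b>0$ and $r_0\ge1$ such that
$$\mu_u\le bM(\rho(u))\quad(u\in E),\qquad \mu_u\ge aM(\rho(u))\quad(u\in E,\ \rho(u)\ge r_0).$$
Inequality (1.1) covers the bounded profiles. The following theorem shows that the boundary constant decides the existence of an error bound for every profile for which $S$ and the ray constants can decide it.

**Theorem 3.3.** For a continuous nondecreasing function $M:[0,\infty)\to(0,\infty)$, the following are equivalent.

(i) Either $M$ is bounded, or
$$Z:=\sup_{r\ge1}\,M(r)\int_r^\infty\frac{ds}{sM(s)}<\infty. \tag{3.4}$$

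(ii) In every Banach space, an l.s.c. CAR function $f$ with profile $M$ has a global error bound if and only if $\beta(f)<\infty$.

(iii) If two l.s.c. CAR functions on $\mathbb R^2$ with profile $M$ have the same solution set and the same ray constants, then either both have a global error bound or neither does.

*Proof.* (i)⇒(ii): Necessity is Lemma 3.1(i). If $M$ is bounded, Theorem 3.1 gives $\mu(f)\le b\sup M$. So assume (3.4) and $\kappa:=\beta(f)/a<\infty$. By (2.1),
$$\tau_S(p)\le\kappa\frac{\|p\|}{M(\|p\|)}\qquad(p\in S,\ \|p\|\ge r_0).$$
Let $u\in E$ with $\rho=\rho(u)\ge r_0$. For $\rho\le r\le s$, the monotonicity of $M$ gives
$$\frac r{M(r)}=\frac\rho{M(r)}+\frac{r-\rho}{M(r)}\le\frac\rho{M(\rho)}+\int_\rho^s\frac{dv}{M(v)}.$$
Thus $H_S(\rho,s)$ is at most $\kappa$ times the right side. By a change of variable and Tonelli's theorem,
$$\lambda(u)\le\nu\int_\rho^\infty\frac{H_S(\rho,s)}{s^2}\,ds\le\nu\kappa\Big(\frac1{M(\rho)}+\int_\rho^\infty\frac{dv}{vM(v)}\Big)\le\frac{\nu\kappa(1+Z)}{M(\rho)}.$$
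For $\rho(u)<r_0$ we use $\lambda(u)\le1$. Theorem 3.1 now gives
$$\mu(f)\le b\max\{M(r_0),\ \nu(1+Z)\beta(f)/a\}.$$

(ii)⇒(iii): The number $\beta(f)$ depends only on $S$ and the ray constants.

(iii)⇒(i): Suppose that $M$ is unbounded and $Z=\infty$. The function under the supremum in (3.4) is either identically $+\infty$ or finite and continuous. So its upper limit as $r\to\infty$ is $+\infty$. We can therefore choose $1<r_1<r_1'<r_2<r_2'<\cdots$ with
$$M(r_k)\ge k2^k,\qquad \int_{r_k}^{r_k'}\frac{ds}{sM(s)}=\frac k{M(r_k)}.$$
Note that $r_k\to\infty$. Apply Lemma 3.3 with $B=(0,1]\cup\bigcup_k[r_k,r_k']$. The angle $\varphi_k=J(r_k)$ lies in $[k/M(r_k),1]$. Since $J$ is strictly decreasing on $[r_k,r_k']$, we have $\rho(e(\varphi_k))=r_k$. Hence
$$\mu(f)\ge M(r_k)\sin\varphi_k\ge2k/\pi\quad\text{for all }k,$$
whereas $\mu(g)\le1$. This contradicts (iii). □

Condition (3.4) is of the Zygmund type familiar in approximation theory [3]. It holds for $M(r)=(1+r)^\alpha$ with any $\alpha>0$, and fails for $M(r)=\log^\alpha(2+r)$ with any $\alpha>0$.

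## 4 Error bounds for CAR polynomials

In this section $X=\mathbb R^n$. An affine function plus a sum of nonnegative homogeneous polynomials is CAR, so the class is much larger than that of convex polynomials.

We use Markov's inequality [6]: if a real polynomial of degree at most $m$ maps $[0,1]$ into an interval of length $L$, then its derivative is at most $m^2L$ in absolute value on $[0,1]$. We also need the following estimate.

**Lemma 4.1.** Let $f$ be a CAR polynomial of degree $m\ge2$. Write $f=f(0)+\ell+g$ with $\ell=\langle\nabla f(0),\cdot\rangle$, and let $g_m$ be the homogeneous part of $f$ of degree $m$. Then $g\ge0$, and there is $c_0\in(0,1]$ such that
$$\langle\nabla f(x),x\rangle\ge f(x)-f(0)+c_0\big(g(x)+|g_m(x)|\big)\qquad(x\in\mathbb R^n). \tag{4.1}$$

*Proof.* The polynomial $P=f_x''$ has degree at most $m-2$ and is nonnegative on $[0,1]$. We have
$$g(x)=\int_0^1(1-t)P(t)\,dt\ge0,\qquad \langle\nabla f(x),x\rangle-f(x)+f(0)=\int_0^1t|P(t)|\,dt.$$
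The last integral is a norm on the finite-dimensional space of polynomials of degree at most $m-2$. Both $g(x)$ and $g_m(x)$ are values at $P$ of fixed linear functionals on that space. □

The next theorem extends the boundary test for convex functions to CAR polynomials.

**Theorem 4.1.** Let $f$ be a CAR polynomial on $\mathbb R^n$ of degree $m\ge2$, with $f(0)=-\delta<0$. Put $\sigma=\inf\{\|\nabla f(z)\|:f(z)=0\}$.

(i) If $f\ge-\Delta$ on $\mathbb R^n$, then
$$\frac1\sigma\le\mu(f)\le\frac{m^2\Delta}{\delta}\cdot\frac1\sigma .$$
In this case, $f$ has a global error bound if and only if $\sigma>0$.

(ii) Whether or not $f$ is bounded below, $\sigma>0$ if and only if there are $K,N\ge0$ with $d_S\le Kf_+(1+f_+)^N$ on $\mathbb R^n$.

*Proof.* By continuity and Lemma 3.1(iii), the exit points are exactly the zeros of $f$, and $\beta(f)=1/\sigma$.

(i) If $f(z)=0$, then $f_z$ maps $[0,1]$ into $[-\Delta,0]$. Markov's inequality gives $\langle\nabla f(z),z\rangle\le m^2\Delta$. Hence
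$$\frac{\rho(u)}{m^2\Delta}\le\mu_u\le\frac{\rho(u)}\delta\qquad(u\in E),$$
and Theorem 3.2(ii) applies with $\alpha=1$.

(ii) If the stated bound holds, then $\beta(f)\le K$ by Lemma 3.1(i).

Conversely, let $\sigma>0$. If $f(p)=0$, then $f_p$ maps $[0,1]$ into $[-\delta-|\ell(p)|,0]$. By Markov's inequality, Lemma 3.1(iii) and (2.1),
$$\tau_S(p)\le\frac{m^2}\sigma\big(\delta+|\ell(p)|\big)\qquad(p\in S).$$
Fix a zero $z$ and put $a=\langle\nabla f(z),z\rangle\ge\delta$. Since $\ell(z)=\delta-g(z)$, (4.1) gives $\delta+|\ell(z)|\le2a/c_0$.

Consider the Lipschitz function $\psi(t)=d_S(tz)$ for $t\ge1$. If $p$ is a point of $S$ nearest to $tz$, then
$$\psi((1+\varepsilon)t)\le(1+\varepsilon)\psi(t)+d_S((1+\varepsilon)p),\qquad |\ell(p)|\le t|\ell(z)|+\|\ell\|\psi(t).$$
So, wherever $\psi$ is differentiable,
$$t\psi'(t)\le\psi(t)+\tau_S(p)\le L(\psi(t)+at),$$
with $L\ge1$ independent of $z$ and $t$. Thus $(t^{-L}\psi)'\le La$ almost everywhere, and $\psi(t)\le La(t-1)t^L$. Convexity gives $f(tz)\ge a(t-1)\ge\delta(t-1)$. Hence
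$$d_S(tz)\le Lf(tz)\big(1+f(tz)/\delta\big)^L .$$
Every point outside $S$ has the form $tz$, so the proof is complete. □

In the following example, Theorem 4.1 applies, while (1.1) and the local slope criteria of [2, 18, 22] do not.

**Example 4.1.** On $\mathbb R^4$, with coordinates $(x,s,y,z)$, put
$$q=sz-y^2,\qquad a=x-s,\qquad f=q^2+x^2(1+a^2)-1 .$$
This is a CAR quartic with $f\ge f(0)=-1$. Consider a zero of $f$. There $|x|\le1$ and $|xa|\le1$, and
$$x\,\partial_xf=2x^2(1+a^2+xa)\ge x^2(1+a^2)=1-q^2 .$$
If $q^2\le1/2$, this gives $|\partial_xf|\ge1/2$. Now let $q^2>1/2$, so that $|q|>0.7$. If $|y|\ge1/4$ or $|s|\ge1/4$, then one of $\partial_yf=-4qy$ and $\partial_zf=2qs$ exceeds $1/3$ in absolute value. Otherwise $|sz|\ge0.6$ and $|z|\ge2.4$, so $|\partial_sf|=|2qz-2x^2a|\ge1$. Thus $\sigma\ge1/3$, and Theorem 4.1 gives $d_S\le48f_+$.

On the other hand, $\mu_u\ge\rho(u)/16$ and the zeros $(0,0,1,k)$ are unbounded. So the right side of (1.1) is infinite. Moreover, at the points $(2,3,\sqrt{3k+4/k},k)$ we have $q=-4/k$ and $\partial_xf=\partial_sf=0$. Along these points $f\to7$ and $\nabla f\to0$ as $k\to\infty$. So the slope is not bounded away from zero outside $S$.

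The assumption that $f$ is bounded below cannot be removed from the equivalence in Theorem 4.1(i).

**Example 4.2.** On $\mathbb R^5$, with coordinates $(s,v,w,y,z)$, put $P=v(w^2+s^2)-s^3$ and
$$f=(sz-y^2)^2+s^2+v^2+\varepsilon P^2+\varepsilon s^2(v-s)^2-w-1,$$
where $0<\varepsilon\le1$. This is a CAR polynomial with $f(0)=-1$.

We first show that $\sigma\ge1/2$ for small $\varepsilon$. On $S$, the numbers $|s|$, $|v|$, $\sqrt\varepsilon|P|$ and $\sqrt\varepsilon|s(v-s)|$ are at most $\sqrt W$, where $W=1+w\ge0$. If $w\le500$, then $|s|,|v|,|w|\le500$. So $\partial_wf=4\varepsilon Pvw-1\le-1/2$ at all such points, once $\varepsilon$ is small enough.

Now let $w>500$ and $|\partial_wf|<1/2$, so that $\varepsilon Pvw\ge1/8$. From $|v|w^2\le|P|+|s|^3$ we get $\sqrt\varepsilon|sv|\le(W+W^2)/w^2\le2$. Hence
$$v\,\partial_vf=2v^2+2\varepsilon Pv(w^2+s^2)+2\varepsilon s^2v(v-s)\ge\frac w4-4\sqrt W\ge\sqrt W,$$
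and $|\partial_vf|\ge1$. This proves $\sigma\ge1/2$.

Suppose that $\mu=\mu(f)<\infty$. At $(k,k,0,j,j^2/k)$ the value of $f$ is $2k^2-1$, so there is a point of $S$ within distance $2\mu k^2$. Fix $k\ge1$ and let $j\to\infty$. The coordinates $s,v,w$ of these points of $S$ stay bounded, and so does $sz-y^2$. Since $y/j\to1$ and $z/j^2\to1/k$, we get $s\to k$. A cluster point $(k,v,w)$ satisfies
$$k^2+\varepsilon P^2+\varepsilon k^2(v-k)^2\le1+w\le1+2\mu k^2 .$$
As $k\to\infty$, this forces $w\ge k^2-1$, $v=k+O(1)$ and $P=O(k)$. But the first two relations give $P\ge k^5/2$ for large $k$. So $f$ has no global error bound.

For polynomials in two variables, the uniformity hypothesis of [5, Theorem 3.3] can be omitted altogether. In the plane, the following theorem also extends the Lipschitz bound of [17, 23] from convex polynomials to CAR polynomials.

**Theorem 4.2.** Let $f$ be a nonzero CAR polynomial on $\mathbb R^2$ with $f(0)\le0$. The following are equivalent.

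(i) $f$ has a global error bound.

(ii) $f$ takes a negative value.

(iii) $\|\nabla f\|$ is bounded away from zero outside $S$.

In particular, Assumption R implies all three statements.

*Proof.* (iii)⇒(i) is the slope criterion of [2]: if $f$ is $C^1$, $S\neq\emptyset$ and $\|\nabla f\|\ge c>0$ outside $S$, then $d_S\le f_+/c$.

(i)⇒(ii): Suppose that $f\ge0$. Take $x\notin S$ and a nearest point $p\in S$. Then $\nabla f(p)=0$. At $p+t(x-p)$, with $t\downarrow0$, the value of $f$ is $O(t^2)$ while the distance to $S$ is $t\|x-p\|$. So (i) fails.

(ii)⇒(iii): This is clear if $f$ is affine. Let $m\ge2$, put $\delta=-f(0)$, and use the notation of Lemma 4.1. Since $g\ge0$, (ii) implies that $\delta>0$ or $\ell\ne0$.

First, $f$ has no critical point $x$ with $f(x)\ge0$. Indeed, at such a point (4.1) would give $\delta=g(x)=0$. Then $x$ minimizes $g$, and so $\nabla f(x)=\nabla\ell\ne0$.

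Suppose that (iii) fails. We use two standard facts from semialgebraic geometry [4]. A semialgebraic family of nonempty sets has a semialgebraic selection. Also, by its Puiseux expansion, a semialgebraic function $F$ on a half-line is eventually $C^1$, and either it is eventually zero or $F(t)\sim bt^q$ and $tF'(t)/F(t)\to q$ for some $b\ne0$ and $q\in\mathbb Q$.

The first fact gives a semialgebraic curve along which $f>0$ and $\nabla f\to0$. This curve tends to infinity, since there is no critical point with $f\ge0$, and it has a limiting direction. After a rotation and a reparametrization, it has the form $\gamma(t)=(t,y(t))$ with $y(t)=o(t)$. By the second fact, $y'\to0$ and $|y-ty'|\le K|y|$ for large $t$, with some constant $K$.

Put $F=f\circ\gamma>0$. Then $F'\to0$, so the exponent of $F$ is less than $1$. Hence $F-tF'\ge c_1F$ for large $t$, with $c_1>0$. Since $\gamma-t\gamma'=(0,y-ty')$, (4.1) gives
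$$K|y|\,\|\nabla f(\gamma)\|\ge\langle\nabla f(\gamma),\gamma\rangle-tF'\ge c_1F+\delta+c_0\big(g(\gamma)+|g_m(\gamma)|\big)>0. \tag{4.2}$$
In particular $y\ne0$. To contradict $\nabla f(\gamma)\to0$, it suffices to bound the last sum in (4.2) below by a positive multiple of $|y|$.

*Case 1: $\delta>0$.* The polynomial $g_m(1,v)$ is nonzero and has degree at most $m$. So $|g_m(1,v)|\ge c_2|v|^m$ for small $v$, with $c_2>0$. Thus $|g_m(\gamma)|\ge c_2|y|^m$ for large $t$, and
$$\delta+c_0|g_m(\gamma)|\ge\min\{\delta,c_0c_2\}\,|y|.$$

*Case 2: $\delta=0$.* Then $\ell\ne0$ and $\ell(\gamma)=F-g(\gamma)$, so $F+g(\gamma)\ge|\ell(\gamma)|$. If $\ell(1,0)=0$, then $|\ell(\gamma)|$ is a positive multiple of $|y|$. Otherwise $|\ell(\gamma)|\ge|y|$ for large $t$, because $y=o(t)$.

Both cases give a contradiction, which proves (iii).

Finally, suppose that (ii) fails. Then $f(0)=0$ and $\nabla f(0)=0$. Choose a unit vector $u$ with $f_u\not\equiv0$. Then $\rho(u)=0$ and $f(tu)=O(t^2)$, so $\mu_u=\infty$. Thus Assumption R implies (ii). □

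The restriction to two variables is necessary.

**Example 4.3.** Let $f(x)=(x_1x_3-x_2^2)^2+x_1^2-1$ on $\mathbb R^3$. This CAR quartic has $f(0)<0$, so it satisfies Assumption R. Every $p\in S$ satisfies $|p_1|\le1$ and hence $p_2^2\le1+|p_3|$. Therefore the distance from $(2,k,k^2/2)$ to $S$ tends to infinity with $k$, while $f(2,k,k^2/2)=3$. So $f$ has no global error bound.
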